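# Shorter and Corrected: Bounding the Error of Weighted Voting in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

The worker selection method of Li and Liu (2015) rests on an exponential error bound for weighted majority voting with estimated weights. We show that this bound is false as printed when there are three or four label classes, so it cannot be proved in full generality. We prove a corrected bound under the same assumptions, in a few lines and without Hoeffding's inequality, by viewing each weighted vote as a probability vector. The corrected bound equals the printed one for two classes. For more classes it is stronger than what the original argument gives once repaired. A second short argument recovers the printed constant when the workers have answered enough control questions; five suffice for three or four classes.

## 1 Introduction

A requester who collects labels from a crowd can test the workers on control questions and then weight their votes by the results. To decide whom to hire, the requester needs to know how the error of the vote depends on the set $S$ of workers. Theorem 1 of Li and Liu (2015) bounds this error in terms of a single score $F(S)$, and their selection algorithm maximizes an estimate of that score.

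How little is needed to prove such a bound? The original proof applies Hoeffding's inequality to the gap between the scores of two labels. With $L$ classes, it places each worker's contribution in $[-1,L-1]$, whereas the true range is $[-(L-1),L-1]$. The two agree only for $L=2$, and we show that the slip affects the statement as well as the proof.

In this work, we rewrite the rule so that each worker divides one unit of vote among the labels. The expected shares have a simple closed form, and the inequality of arithmetic and geometric means (AM–GM) turns them directly into an error bound. The bound is still a decreasing function of $F(S)$, so the selection criterion is unaffected.

**Related work.** The closest earlier proof, and the shortest we know, is that of Berend and Kontorovich (2013, Section 4.1). They obtain the case $L=2$ for empirical reliabilities from Hoeffding's inequality. Li and Yu (2014) give multiclass bounds of Hoeffding and Bernstein type for fixed weights.

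Our general tools are classical. The exponential Markov inequality is as in Chernoff (1952), and our convexity step is that of Hoeffding (1963) with the interval replaced by a simplex. Adding probability vectors is the sum rule for combining classifiers (Kittler et al., 1998). Related pairwise exponential bounds are given by Gao et al. (2016) for maximum likelihood aggregation and by Aeeneh et al. (2023) for unweighted voting. We have not found the counterexample or the multiclass bounds below in earlier work.

**Outline.** Section 2 fixes the model and recalls the printed bound. Section 3 states the results, Section 4 compares the proofs, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2 Background and problem setting

Let $S$ be a fixed nonempty set of workers. Each item $j\in[N]$ has a true label $y_j\in[L]$, where $L\ge2$. Given $y_j$, the answers $z_{ij}$ of the workers $i\in S$ are independent and follow the *one-coin* model: $z_{ij}$ equals $y_j$ with probability $w_i$, and equals each other label with probability $(1-w_i)/(L-1)$. From estimates $\hat w_i$ of the reliabilities $w_i$, the rule *WMV-linear* predicts

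$$
\hat y_j=\arg\max_{l\in[L]}\ \sum_{i\in S}(L\hat w_i-1)\,\mathbb I(z_{ij}=l),
$$

with ties broken arbitrarily.

Throughout, the estimates are unbiased, lie in $[0,1]$, and are independent of one another and of the items' labels and answers. Li and Liu list only unbiasedness in their statement, but their proof uses all of these conditions. Their claim is

$$
\frac1N\sum_{j=1}^N\mathbb P(\hat y_j\ne y_j)\le(L-1)\exp\left[-\frac{2F(S)^2}{L^2(L-1)^2}\right],
\qquad F(S)=\frac1{\sqrt{|S|}}\sum_{i\in S}(Lw_i-1)^2. \tag{1}
$$

It is convenient to rescale by setting

$$
u_i=\frac{Lw_i-1}{L-1},\qquad \hat u_i=\frac{L\hat w_i-1}{L-1},\qquad m=\frac1{|S|}\sum_{i\in S}u_i^2\in[0,1].
$$

Then $\mathbb E\hat u_i=u_i$ and $F(S)^2=(L-1)^4|S|m^2$, and the model reads

$$
\mathbb P(z_{ij}=l\mid y_j=k)=\frac{1-u_i}{L}+u_i\,\mathbb I(l=k). \tag{2}
$$

## 3 Error bounds by vote splitting

Our main result keeps the assumptions and the form of (1) and changes only its constant.

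**Theorem 1.** *In the setting of Section 2,*

$$
\frac1N\sum_{j=1}^N\mathbb P(\hat y_j\ne y_j)\le(L-1)\exp\left[-\frac{F(S)^2}{L(L-1)^3}\right]. \tag{3}
$$

**Remark.** (i) For $L=2$, (3) is exactly (1). In general, (3) is (1) with the factor $2$ replaced by $L/(L-1)$.

(ii) Using the correct range in the original proof gives the exponent $F(S)^2/\bigl(2(L-1)^4\bigr)$. The exponent in (3) is larger by the factor $2(L-1)/L$.

The next result shows that some change to (1) is unavoidable.

**Proposition 2.** *Let $\hat w_i\in\{0,1\}$ be worker $i$'s score on a single control question. Suppose that $L=3$ and all $w_i=4/5$, or that $L=4$ and all $w_i=3/4$. Then (1) fails for all sufficiently large $|S|$, however ties are broken.*

These examples use very noisy weights. With more accurate weights, the printed constant is valid.

**Theorem 3.** *In the setting of Section 2, let $L\ge3$ and $\tau=\frac{L}{L-2}\ln(L-1)$. Suppose that $\hat w_i=w_i$ for all $i$, or that $\hat w_i=c_i/n$ with $c_i\sim\mathrm{Binomial}(n,w_i)$ and $n\ge\tau^2$. Then (1) holds.*

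**Remark.** The condition is met by $n\ge5$ when $L\le4$, and by $n\ge10$ when $L\le17$. The experiments of Li and Liu use either $L=2$, or $L=4$ with $n=10$. Theorems 1 and 3 therefore establish (1) for every pair $(L,n)$ that they use.

## 4 Discussion

*In what sense is the proof of Theorem 1 simpler?* The earlier proofs center the summands, bound their ranges, and quote Hoeffding's inequality. That inequality in turn needs a convexity bound, a calculus estimate of a log-moment generating function, and an optimization. Our proof is about as short as the binary argument of Berend and Kontorovich, but has no concentration theorem behind it. It computes one expectation and then uses only AM–GM, Markov's inequality and $1+x\le e^x$. The same steps cover every $L$.

*Why does it also give a better constant?* A range bound looks at two labels in isolation. Vote splitting also records that whatever the true label loses is shared, on average, equally among $L-1$ wrong labels.

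*Is the selection algorithm still optimal?* Yes, since that result does not use (1). The algorithm maximizes $|S|^{-1/2}\sum_{i\in S}x_i$ over $1\le|S|\le K$, for given numbers $x_i$. Among sets of size $r$, the $r$ largest numbers have the largest sum, so comparing these sets for $r\le K$ finds a global optimum. This is Li and Liu's own argument.

## 5 Conclusion

The bound (1) is false in its stated generality. Vote splitting gives an elementary proof of a corrected bound that loses less than a factor of two in the exponent, and nothing for binary labels. The printed constant holds once $n\ge\tau^2$. For $L\ge3$, we have not determined the best constant for arbitrary unbiased estimates, nor whether (1) holds when $2\le n<\tau^2$.

# Supplementary Material

In each proof we fix an item $j$ and condition on $y_j=k$. The resulting bounds depend on neither $j$ nor $k$, so they pass to the mean error rate.

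## Proof of Theorem 1: the corrected bound

Let worker $i$ give the share $\hat w_i$ of a vote to the label $z_{ij}$, and divide the rest equally among the other labels. The shares form the probability vector

$$
p_i(l)=\frac{1-\hat u_i}{L}+\hat u_i\,\mathbb I(z_{ij}=l),\qquad l\in[L].
$$

The first term does not depend on $l$, so $\hat y_j$ maximizes $\sum_i p_i(l)$. By independence and (2), $\mathbb Ep_i(l)=(1-u_i^2)/L+u_i^2\,\mathbb I(l=k)$. Hence

$$
\frac1{|S|}\sum_{i\in S}\mathbb E\,p_i(l)=\frac{1-m}{L}+m\,\mathbb I(l=k). \tag{4}
$$

If $m=1$, the wrong labels almost surely receive nothing, and there is no error. Otherwise fix $l\ne k$. Weighted AM–GM for the numbers $1-m$, $\frac1{1-m}$, $1$, with weights $p_i(k)$, $p_i(l)$, $1-p_i(k)-p_i(l)$, gives

$$
(1-m)^{p_i(k)-p_i(l)}\le 1-m\,p_i(k)+\frac{m}{1-m}\,p_i(l).
$$

When $\hat y_j=l$, the product over $i$ of the left sides is at least $1$. By Markov's inequality and independence, followed by $1+x\le e^x$ and (4),

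$$
\begin{aligned}
\mathbb P(\hat y_j=l)
&\le\prod_{i\in S}\Bigl(1-m\,\mathbb Ep_i(k)+\frac m{1-m}\,\mathbb Ep_i(l)\Bigr)\\
&\le\exp\Bigl(|S|\Bigl[-m\Bigl(\frac{1-m}L+m\Bigr)+\frac mL\Bigr]\Bigr)
=\exp\Bigl(-\frac{L-1}{L}\,|S|m^2\Bigr).
\end{aligned}
$$

Summing over the $L-1$ wrong labels gives (3). ∎

## Proof of Proposition 2: failure of the printed bound

We use the following case of Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3). If $X,X_1,X_2,\dots$ are i.i.d. with finitely many values, $\mathbb EX>0$ and $\mathbb P(X<0)>0$, then

$$
\lim_{M\to\infty}\mathbb P(X_1+\dots+X_M<0)^{1/M}=\rho,\qquad\text{where }\rho=\inf_{x>0}\mathbb E\,x^{-X}.
$$

Take $M=|S|$, fix $l\neq k$, and let $X_i=(L\hat w_i-1)\bigl(\mathbb I(z_{ij}=k)-\mathbb I(z_{ij}=l)\bigr)$. If $\sum_iX_i<0$, then $l$ strictly beats $k$ and the prediction is wrong. So the error rate is at least $(\rho-o(1))^M$.

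*The case $L=3$.* Here $X$ takes the values $2,-2,-1,1,0$ with probabilities $0.64,\ 0.08,\ 0.16,\ 0.02,\ 0.10$. Writing $x=\frac32e^s$, we have

$$
\begin{aligned}
450\,\mathbb Ex^{-X}&=128e^{-2s}+81e^{2s}+108e^{s}+6e^{-s}+45\\
&\ge128(1-2s)+77(1+2s)+108(1+s)+6(1-s)+45=364,
\end{aligned}
$$

where we first lowered $81$ to $77$ and then used $e^t\ge1+t$. Thus $\rho\ge364/450>0.8088$. The right side of (1) is $2e^{-2401M/11250}<2\,(0.8079)^M$, which is smaller than the error rate for large $M$.

*The case $L=4$.* Now $X$ takes the values $3,-3,-1,1,0$ with probabilities $\frac{27}{48},\frac3{48},\frac9{48},\frac1{48},\frac8{48}$. Writing $x=\frac43e^s$ and arguing in the same way,

$$
192\,\mathbb Ex^{-X}\ge43e^{-3s}+28e^{3s}+48e^s+3e^{-s}+32\ge154 .
$$

Thus $\rho\ge154/192>0.802$, while the right side of (1) is $3e^{-2M/9}<3\,(0.801)^M$. ∎

## Proof of Theorem 3: the printed constant for accurate weights

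Put $\mu_i=\frac{L-1}Lu_i^2$ and let $\mu=\frac{L-1}Lm$ be their average. The right side of (1) equals $(L-1)e^{-2|S|\mu^2}$, so it suffices to show $\mathbb P(\hat y_j=l)\le e^{-2|S|\mu^2}$ for each $l\ne k$. Define

$$
D_i=\mathbb I(z_{ij}=k)-\mathbb I(z_{ij}=l),\qquad q_i=\frac{1-w_i}{L-1},\qquad \theta_i=e^{\tau(w_i-1/L)}.
$$

Since $\mu_i=(Lw_i-1)(1-Lq_i)/L$, we have the identity

$$
\mathbb E\,\theta_i^{-D_i}=\frac{w_i}{\theta_i}+q_i\theta_i+1-w_i-q_i
=1-\mu_i+\frac{(\theta_i-Lw_i)(Lq_i\theta_i-1)}{L\theta_i}. \tag{5}
$$

On $0<w<1$, consider the concave function $\ln(Lw)$, the convex function $\ln\frac{L-1}{L(1-w)}$, and the line $\tau(w-1/L)$. All three equal $0$ at $w=1/L$ and $\ln(L-1)$ at $w=1-1/L$. The line is therefore a secant of both curves, and it lies between them, both inside and outside $[1/L,\,1-1/L]$.

Hence $\theta_i$ lies between $Lw_i$ and $1/(Lq_i)$, and the last term of (5) is nonpositive. This gives $\mathbb E\theta_i^{-D_i}\le1-\mu_i$, which extends to $w_i\in\{0,1\}$ by continuity.

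Next we account for the noise in the weights. Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{s(B-\mathbb EB)}\le e^{s^2/8}$ for every real $s$ and every random variable $B\in[0,1]$. Applying it to each control question gives

$$
\mathbb Ee^{s(\hat w_i-w_i)}\le e^{s^2/(8n)}\le e^{s^2/(8\tau^2)}.
$$

The final bound holds trivially when $\hat w_i=w_i$. For $0\le\lambda\le1$, conditioning on $D_i$ and then using Jensen's inequality gives

$$
\mathbb E\,e^{-\lambda\tau(\hat w_i-1/L)D_i}\le e^{\lambda^2/8}\,\mathbb E\,\theta_i^{-\lambda D_i}\le e^{\lambda^2/8}(1-\mu_i)^\lambda .
$$

The event $\hat y_j=l$ forces $\sum_i(\hat w_i-1/L)D_i\le0$. By Markov's inequality, independence and AM–GM,

$$
\mathbb P(\hat y_j=l)\le\bigl[e^{\lambda^2/8}(1-\mu)^\lambda\bigr]^{|S|}.
$$

If $\mu\le\frac14$, take $\lambda=4\mu$. The bracket is then at most $e^{2\mu^2-4\mu^2}=e^{-2\mu^2}$.

If $\mu>\frac14$, take $\lambda=1$. We need $e^{1/8}(1-\mu)e^{2\mu^2}\le1$. This was just shown at $\mu=\frac14$, and it persists for larger $\mu$ because $(1-\mu)e^{2\mu^2}$ has derivative $-(1-2\mu)^2e^{2\mu^2}\le0$. ∎
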